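# Online Clustering of Bandits in a Crowd

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms that cluster bandits recommend by group, but they find the groups by keeping a record of every individual. We ask what can be learned without such records. Our learner sees only the cohort to which a visitor belongs. It may reorganize the cohorts after every payoff, but must keep at least $k$ users in each. We show that regret can then be forced to grow linearly for a time exponential in $k$, even with two known clusters of equal size, and we determine the slope. For $n$ users in $m$ clusters whose vectors are within distance $\Delta$ of one another, the optimal regret per round is
$$\min\{\Delta,\ mk/n,\ \Delta m k^{3/2}/n\},$$
up to logarithms and factors that depend only on the contexts.

## 1 Introduction

A recommender that serves many users can learn faster by pooling those with similar tastes. Gentile, Li and Zappella (2014) formalized this as online clustering of bandits. Their algorithm, CLUB, chooses each recommendation from a model shared by a whole cluster.

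Group recommendation also seems good for privacy, since a visitor need only show the name of a large group. Yet CLUB and its successors discover the groups by fitting a separate model to each person. Is this necessary? Can a learner find the clusters if it only ever sees groups, each with at least $k$ members?

One might expect that it can, only more slowly. It observes every payoff, has unlimited memory, and can move a visitor who seems out of place. We prove that some users nevertheless remain misplaced for an exponentially long time, and we find how many.¹ The resulting regret per round is
$$\varphi=\min\Big\{\Delta,\ \frac{mk}{n},\ \frac{\Delta\, m\,k^{3/2}}{n}\Big\}. \tag{1}$$

Each term corresponds to a strategy. The first is the cost of treating everybody alike. The second is attained by passing users along a chain of cohorts according to their own payoffs. The third is attained without using any payoff to route the person who produced it: cohorts are mixed and split at random, and chance imbalances are accumulated. Our main theorem shows that no strategy does substantially better than the best of these three.

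¹ Earlier work, including the sources of borrowed ideas, is discussed in Appendix A.5.

## 2 Learning Model

The users $V=\{1,\dots,n\}$ form unknown clusters $V_1,\dots,V_m$ of sizes $v_1,\dots,v_m$. User $i$ has a vector $u_i\in\mathbb R^d$ with $\|u_i\|\le1$, shared by its cluster. The distance between vectors of different clusters lies in $[\gamma,\Delta]$, where $\gamma\le 2$.

In round $t$, a visitor $i_t$ is drawn uniformly from $V$. Independently, a finite set $C_t$ of unit vectors is drawn from a fixed unknown law. The learner picks $\bar x_t\in C_t$ and receives a payoff $a_t\in[-1,1]$ with conditional mean $u_{i_t}^\top\bar x_t$. Its regret is
$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_{x\in C_t}u_{i_t}^\top x-u_{i_t}^\top\bar x_t\Big).$$
We take $T\ge\max\{n,3\}$. The learner knows $n$, $T$ and a number $\mu\in(0,1]$ such that
$$\mathbb E\min_{x\in C_t}(z^\top x)^2\ge\mu\quad\text{for all unit vectors } z .$$
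Thus every selection rule has $\mathbb E[\bar x\bar x^\top]\succeq\mu I$.

Gentile et al. draw $c$ i.i.d. contexts with $\mathbb E[XX^\top]\succeq\lambda I$, and derive $\mu=\lambda/4$ from an extra variance condition. Without that condition one can take $\mu=\lambda^c$, because a minimum of numbers in $[0,1]$ is at least their product.

**Anonymous learners.** A *$k$-anonymous learner* maintains a partition of $V$ into *cohorts* of at least $k$ users each, starting from the single cohort $V$. In round $t$ it sees the name of the visitor's cohort, and never sees $i_t$.

After the payoff, the members of each cohort are lined up in a hidden order. The visitor stands first in its own cohort, and all other users are ordered uniformly at random. The learner forms the next cohorts by partitioning the $n$ *places* in these lines into sets of size at least $k$, in any way it likes.

In particular, the learner can move the visitor, merge cohorts, and split a cohort uniformly at random. Its memory and computation are unrestricted. A user carries no state other than its cohort.

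The benchmark is the reference bound of Gentile et al., which is the regret guarantee of a learner that is told each visitor's cluster:
$$\tilde O\Big(d\sqrt T\sum_{j=1}^m\sqrt{v_j/n}\Big)\le \tilde O\big(d\sqrt{mT}\big). \tag{2}$$
Here $\tilde O$ hides logarithmic factors. Logarithms are natural.

## 3 The Algorithms

The first algorithm rests on the procedure in Figure 1. It separates a set of users according to the bias of a $\pm1$ coin, which the learner computes from a visitor's payoff.

> **Figure 1: SORT($L$).** The sites are $-L,\dots,L$, and all users start at $0$. Between sweeps, each nonempty site is a cohort. While more than $20kL$ users are at interior sites, perform a *sweep*, doing the following in parallel at every interior site $x$ that has at least $5k$ users.
> 1. Split the site at random into cohorts $A_+$ and $A_-$ of size $k$, and a remainder $A_0$.
> 2. When a member of $A_0$ visits, toss its coin $\xi$ and move it to $A_\xi$. Continue until $|A_0|=k$.
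> 3. When all sites are done, merge $A_\pm$ into site $x\pm1$ and leave $A_0$ at $x$.

CASCADE (Figure 2) uses SORT to confine users to shrinking boxes. It works with *groups*, which are unions of cohorts. It does not need $m$, $\gamma$ or $\Delta$. For large absolute constants $C_0\ll C_1$, its parameters are
$$J=d\lceil2\log T\rceil+1,\qquad \ell_s=2(3/4)^{\lfloor (s-1)/d\rfloor},\qquad \beta_s=\frac{\mu\ell_s}{96J},$$
$$L_s=\Big\lceil\frac{13\log T}{\beta_s}\Big\rceil,\qquad \tau_s=\Big\lceil \frac{C_1n\log^5T}{\beta_s^{2}}\Big\rceil,\qquad N_0=\Big\lceil \frac{C_0d\log T}{\mu^{2}}\Big\rceil .$$

> **Figure 2: CASCADE.** Start with one active group $V$, with box $Q=[-1,1]^d$ and vector $w=0$. Stage $s$ lasts $\tau_s$ rounds and treats coordinate $r\equiv s \pmod d$, along which every active box has length $\ell_s$. Each active group does the following.
> 1. Throughout the stage, recommend $\arg\max_{x\in C_t}w^\top x$, with a fixed tie-breaking rule.
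> 2. Apply this rule to the first $N_0$ context sets of the stage, whoever the visitors are. Let $\hat M$ be the average of $\bar x\bar x^\top$.
> 3. Draw $b$ uniformly within distance $\ell_s/16$ of the midpoint of the $r$-th side of $Q$.
> 4. Run SORT($L_s$), tossing coins with mean $\mu Z_t/6$, where
> $$Z_t=w_r-b+e_r^\top\hat M^{-1}\bar x_t\,(a_t-w^\top\bar x_t).$$
> 5. At the end of the stage, let $\hat w$ be a least-squares estimate from the group's visits during the stage.
> 6. The users at $L_s$, if any, become an active group whose box is the upper three quarters of $Q$ along coordinate $r$. Those at $-L_s$ get the lower three quarters. The vector of each new group is the projection of $\hat w$ on the intersection of its box with the unit ball.
> 7. The users at interior sites *retire*: they form one cohort, which keeps using $w$ forever.
>
> If $\hat M\not\succeq\frac\mu2I$, if SORT does not finish in time, or if a new box misses the unit ball, merge all users and play arbitrarily.

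RESHUFFLE (Figure 3) needs $\gamma$. Set
$$K=2k,\qquad \gamma_1=\frac{\gamma}{n^3\sqrt d},\qquad \theta=\frac{\gamma_1^2}{2K}.$$
For a unit vector $g$, let $y_A$ and $s_A^2$ be the mean and variance of $g^\top u_i$ over the members of a cohort $A$, and put
$$D(A,B)=s_A^2+s_B^2-K(y_A-y_B)^2 .$$

> **Figure 3: RESHUFFLE.** If $n<4k$, go to step 5.
> 1. Draw $g$ uniformly from the unit sphere. Split $V$ into working cohorts of size $K$ and one spare cohort of size in $[K,2K)$.
> 2. *Survey:* estimate $y_A$ and $s_A^2$ for every working cohort to within $\theta/(100K)$, as in Lemma 3.
> 3. If two working cohorts have estimated $D(A,B)\ge\theta/2$, merge them, split the union at random into halves, and return to step 2.
> 4. Among working cohorts with $\hat s_A^2<\theta/2$, join those with $|\hat y_A-\hat y_B|\le\gamma_1/2$, and merge each connected component. Merge all other users into one cohort.
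> 5. Run the linear bandit algorithm OFUL (Abbasi-Yadkori et al., 2011) separately in each cohort.

### 3.1 Implementation

Both algorithms are $k$-anonymous on every run. In SORT, users travel between sites in cohorts of at least $k$, and a site that sends users out keeps $k$ of them.

CASCADE stores $O(d^2)$ numbers per active group, a vector per retired cohort, and a few counters per cohort. By Lemma 2 this is $\tilde O(md^2+n/k)$ numbers with high probability. CLUB stores order $nd^2$.

### 3.2 Regret Analysis

All proofs are in the appendix.

**Theorem 1.** *CASCADE satisfies*
$$R_T=\tilde O\Big(\frac d\mu\sqrt T\sum_{j=1}^m\sqrt{\frac{v_j}n}+\frac{d^4}{\mu^2}\,\frac n\gamma+\frac{d^{5/2}}{\mu}\,\frac{mk}n\,T\Big).$$
*Whatever the value of $\gamma$, the first two terms may be replaced by $(d^2/\mu)\sqrt{nT}$.*

**Theorem 2.** *RESHUFFLE satisfies*
$$R_T\le 2\Delta T\min\Big\{1,\frac{18\,m\,k^{3/2}}n\Big\}+\tilde O\big(d\sqrt{mT}\big)+\mathrm{poly}(n,d,1/\gamma,1/\mu,\log T).$$

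The main result is that the linear terms cannot be removed. The number of *misplaced* users after round $t$ is
$$\mathrm{Mis}_t=\sum_{\text{cohorts }A}\Big(|A|-\max_j|A\cap V_j|\Big).$$

**Theorem 3.** *Let $m\ge2$, $\Delta\le1/40$ and $1200\log(2nT)\le k\le n/m$.*

*(a) Take any instance with payoffs in $\{-1,1\}$, with all $\|u_i\|\le1/2$ and all $v_j\ge k$. Every $k$-anonymous learner satisfies, for all $0\le t\le T$,*
$$\mathbb E\,\mathrm{Mis}_t\ge10^{-4}\sum_{j=1}^m\min\Big\{v_j,\ n-v_j,\ \frac k\Delta,\ \frac{k^{3/2}}{\sqrt{\log(2nT)}}\Big\}.$$

*(b) Suppose $m=2$ or $d\ge8\log m$. There is an instance with balanced clusters, $\gamma=\Delta/2$, two i.i.d. contexts per round and $\mu=d^{-2}$, on which every $k$-anonymous learner has*
$$R_T=\Omega\Big(\frac{T}{d^{3/2}}\min\Big\{\Delta,\ \frac{mk}n,\ \frac{\Delta\,m\,k^{3/2}}{n\sqrt{\log(2nT)}}\Big\}\Big).$$

**Corollary 1.** *Assume the conditions of Theorem 3(b), and let $\mu\le d^{-2}$. Up to a factor polynomial in $d$, $1/\mu$ and $\log T$, the minimax regret of $k$-anonymous learners is as follows.*

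1. *Over instances with at most $m$ clusters and distances in $[\gamma,\Delta]$, where $\gamma\le\Delta/2$, it is $\varphi T$, once $T$ exceeds a fixed polynomial in $n,d,1/\gamma,1/\mu$.*
2. *Over all instances with at most $m$ clusters, it is $\sqrt{nT}+mkT/n$.*

**Remark 1.** The term $\sqrt{nT}$ is unavoidable even when identities are visible. In the worst case, anonymity is therefore free, up to the stated factors, until $T\approx n^3/(mk)^2$. After that it costs $mk/n$ per round. This cost does not come from clusters too small to fill a cohort. It already appears with two clusters of size $n/2$.

**Remark 2.** There is a threshold at $k\approx(n/m)^{2/3}$. Well below it, RESHUFFLE correctly groups all but a vanishing fraction of the users, however small $\gamma$ is, in time polynomial in $1/\gamma$. Now let the clusters be balanced and $k^3\ge(n/m)^2\log(2nT)$. If $\Delta\le mk/n$, Theorem 3(a) shows that a constant fraction of the users stays misplaced in expectation.

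**Remark 3.** Theorem 3 holds for a learner that knows the cluster vectors and is told the exact composition of every cohort after every round. Part (a) also holds if regrouping is done in batches. In that variant, every user visits once per period, in random order, and the learner partitions the $n$ visits after seeing all their payoffs.

**Remark 4.** We do not determine the dependence on $d$ and $\mu$, and the initial cost of RESHUFFLE is a large polynomial. Constants have not been optimized, and we report no experiments.

## A Appendix

### A.1 Proof of Theorem 1

We first analyze SORT, then show that boxes remain valid and that clusters are rarely cut.

**Lemma 1.** *Suppose the coin of user $i$ has conditional mean $p_i$ whenever it is tossed. Let $\beta\in(0,1]$ and $L=\lceil13\log T/\beta\rceil$. With probability at least $1-2nT^{-5}$:*

1. *no user with $p_i\ge\beta$ reaches $-L$, and no user with $p_i\le-\beta$ reaches $L$;*
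2. *SORT stops within $O(\beta^{-2}\log^4T)$ sweeps.*

*Proof.* Say that a user takes a *step* when its site takes part in a sweep. Suppose this site has $N\ge5k$ users, and condition on the past. The split and the order of arrivals are uniform. Hence the user is placed initially in $A_+$, is placed initially in $A_-$, or stays, with probability $k/N$ each. Otherwise it tosses its coin. Its displacement $\zeta$ therefore satisfies
$$\mathbb E\zeta=p_i(1-3k/N),\qquad \mathbb E\zeta^2\ge4/5 .$$

Let $X$ be its position. If $p_i\ge\beta$, then $\mathbb E\zeta\ge2\beta/5$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ shows that $e^{-2\beta X/5}$ is a supermartingale. So the user reaches $-L$ with probability at most $e^{-2\beta L/5}\le T^{-5}$. The case $p_i\le-\beta$ is symmetric.

For the running time, assume by symmetry that $p_i\ge0$. Each step raises $(X+L)^2\in[0,4L^2]$ by at least $4/5$ in expectation. From any history, the expected number of remaining steps is thus at most $5L^2$. By repeated use of Markov's inequality, the user takes more than $\Gamma=10L^2\lceil8\log T\rceil$ steps with probability at most $T^{-5}$.

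Suppose no user exceeds $\Gamma$ steps. Idle interior sites hold fewer than $10kL$ users in total, so at least half of the interior users take a step in each sweep. If there are $U$ interior users at some time, they have at most $\Gamma U$ steps left. Within $4\Gamma+1$ sweeps, either SORT stops or their number falls to $U/2$. There are at most $1+\log_2n$ halvings. ∎

Since $\tau_J\ge T$, at most $J$ stages begin by round $T$.

**Lemma 2.** *With probability $1-O(1/T)$, the following hold at the start of every such stage.*

1. *CASCADE has not given up, and every member of an active group has its vector in that group's box.*
2. *Each cluster meets at most $\lceil30\log T\rceil$ active groups.*

*Proof.* Assume (1) at the start of stage $s$. Fix an active group and write $\ell=\ell_s$. Its box has diameter at most $\sqrt d\,\ell$. Let $M=\mathbb E[\bar x\bar x^\top]\succeq\mu I$ under its selection rule.

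We have $\mathbb E\|\hat M-M\|_F\le N_0^{-1/2}$. By the bounded differences inequality, $\|\hat M-M\|\le\mu/(32\sqrt d)$ except with probability $T^{-5}$. On this event $\|\hat M^{-1}\|\le2/\mu$ and $|Z_t|\le6/\mu$, so the coins are well defined.

The coin of user $i$ has mean $p_i=\frac\mu6(f(u_i)-b)$, where
$$f(u)=w_r+e_r^\top\hat M^{-1}M(u-w).$$
For $u\in Q$,
$$|f(u)-e_r^\top u|=|e_r^\top\hat M^{-1}(M-\hat M)(u-w)|\le\ell/16 .$$
Moreover, $|p_i|\ge\beta_s$ exactly when $|f(u_i)-b|\ge\ell/(16J)$.

On the event of Lemma 1, a user who reaches $L_s$ has $f(u_i)>b-\ell/16$. Its $r$-th coordinate is then at most $3\ell/16$ below the midpoint, so its vector lies in the upper box. The lower box is symmetric.

Except with probability $T^{-4}$, every user visits in each window of $\lceil6n\log T\rceil$ rounds that starts by round $T$. A sweep needs at most one such window and two more rounds. So SORT finishes within the stage if $C_1$ is large. A union bound over at most $nT$ pairs of a group and a stage proves (1).

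As long as none of these events has failed, the members of a cluster inside one group can reach both ends only if $|f(u)-b|<\ell/(16J)$, where $u$ is the cluster's vector. Given $\hat M$, this has probability at most $1/J$ over $b$, independently across groups.

Up to the first failure, the number of active groups meeting the cluster is therefore dominated by $J$ generations of a branching process with offspring law $1+\mathrm{Bernoulli}(1/J)$. Since $1-e^{-2/J}\ge1/J$, this is dominated by a rate-one Yule process at time $2$, which is geometric with mean $e^2$. It exceeds $\lceil30\log T\rceil$ with probability at most $T^{-4}$. A union bound over clusters proves (2). ∎

*Proof of Theorem 1.* Failures in Lemma 2 contribute $O(1)$. We bound the regret of each stage on the event that the lemma's conclusions have held up to its start. A visitor served with vector $w$ has regret at most $2\|u_i-w\|$. This is at most $2\sqrt d\,\ell_s$ for a user who is active in stage $s$, or who retired at the end of it.

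*Retired users.* A group retires at most $20kL_s$ users in stage $s$. They add at most
$$\frac{20kL_s}{n}\cdot2\sqrt d\,\ell_s=O\Big(\frac{k\sqrt d\,J\log T}{\mu n}\Big)$$
to the expected regret of each later round. There are $O(Jm\log T)$ pairs of a group and a stage, which gives the third term.

*Early stages.* Fix $\varepsilon\in(0,2]$, and call stage $s$ early if $\sqrt d\,\ell_s\ge3\varepsilon/4$. Each value of $\ell_s$ is used $d$ times, so the regret of active users in early stages is at most
$$\sum_{s\text{ early}}2\sqrt d\,\ell_s\tau_s=\tilde O\Big(\frac{d^4n}{\mu^2\varepsilon}\Big).$$
In the other stages it is at most $2\varepsilon T$. Taking $\varepsilon=(d^2/\mu)\sqrt{n/T}$ proves the bound that does not involve $\gamma$. If this value exceeds $2$, that bound is trivial.

*Late stages.* Now take $\varepsilon=\gamma$, and suppose stage $s+1$ is not early. Then $\sqrt d\,\ell_s<\gamma$, so all members of an active group $G$ of stage $s$ share one vector $u$. Let $N=\tau_s|G|/n$. Summing over the visits of $G$ in stage $s$, put
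$$S=\frac1N\sum\bar x_t\bar x_t^\top,\qquad h=\frac1N\sum(a_t-u^\top\bar x_t)\bar x_t .$$
Then $\mathbb E\|S-M\|_F^2\le1/N$ and $\mathbb E\|h\|^2\le1/N$. When $S\succeq\frac\mu2I$ we have $\hat w-u=S^{-1}h$, and this condition fails with probability at most $2/(\mu\sqrt N)$. Hence
$$\mathbb E\min\{2,\|\hat w-u\|\}\le\frac6{\mu\sqrt N}.$$

After projection on a convex subset of the unit ball containing $u$, the error is at most $\min\{2,\|\hat w-u\|\}$. Since $\tau_{s+1}\le2\tau_s$, the groups formed from $G$ contribute at most
$$\min\{\tau_{s+1},T\}\,\frac{|G|}n\,\frac{12}{\mu\sqrt N}\le\frac{12}\mu\sqrt{\frac{2T|G|}n}$$
in stage $s+1$. By Lemma 2 and Cauchy–Schwarz,
$$\sum_G\sqrt{|G|}\le\sqrt{\lceil30\log T\rceil}\,\sum_j\sqrt{v_j}.$$
Summing over at most $J$ stages gives the first term. ∎

### A.2 Proof of Theorem 2

We use the following elementary fact twice. If $N$ numbers have variance $s^2$, the mean of a uniformly random half of them has variance $s^2/(N-1)$.

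**Lemma 3.** *For any $\varepsilon>0$, a $k$-anonymous learner can estimate $y_A$ and $s_A^2$ for all working cohorts to within $\varepsilon$, with probability $1-T^{-2}$. This takes $\mathrm{poly}(n,d,1/\mu,1/\varepsilon,\log T)$ rounds and leaves the cohorts unchanged.*

*Proof.* Use any fixed selection rule, with matrix $M\succeq\mu I$. Let $\bar u_A$ be the average vector of a cohort $A$. The variables $\mathbf 1\{i_t\in A\}\bar x_t\bar x_t^\top$ and $\mathbf 1\{i_t\in A\}a_t\bar x_t$ have entries in $[-1,1]$. Their conditional means are $\frac{|A|}nM$ and $\frac{|A|}nM\bar u_A$. By Azuma's inequality, least squares estimates $\bar u_A$, and hence $y_A$, to any inverse polynomial accuracy in polynomially many rounds.

To estimate $s_A^2$, split $A$ into random halves of size $k$, estimate the mean $y_{A'}$ of one half, and merge the halves again. The variable $(K-1)(y_{A'}-y_A)^2$ lies in $[0,4K]$ and has expectation $s_A^2$. Average it over $\mathrm{poly}(K,1/\varepsilon,\log T)$ independent splits, estimating the means accurately enough, and take a union bound. ∎

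**Lemma 4.** *Merging $A$ and $B$ and splitting the union into random halves lowers $s_A^2+s_B^2$ by at least $D(A,B)/(2K)$ in expectation.*

*Proof.* Let $s^2$ be the variance of the union. Any two halves $A',B'$ satisfy
$$s_{A'}^2+s_{B'}^2=2s^2-\tfrac12(y_{A'}-y_{B'})^2 .$$
For random halves, $\mathbb E(y_{A'}-y_{B'})^2=4s^2/(2K-1)$. The expected decrease is therefore
$$\frac{2s^2}{2K-1}-\frac{(y_A-y_B)^2}2 ,$$
and $2s^2\ge s_A^2+s_B^2$. ∎

Call a cohort *mixed* if it meets more than one cluster. Call $g$ *good* if the values $g^\top u$ of distinct clusters differ by at least $\gamma_1$. The next lemma is the source of the exponent $3/2$.

**Lemma 5.** *Suppose $g$ is good and $D(A,B)\le\theta$ for all pairs of working cohorts. Then at most $6(m-1)\sqrt K$ working cohorts are mixed.*

*Proof.* A mixed cohort contains two values at distance at least $\gamma_1$, so $s_A^2\ge\theta$. Two mixed cohorts therefore satisfy $K(y_A-y_B)^2\ge(s_A^2+s_B^2)/2$, which gives
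$$|y_A-y_B|\ge\frac{s_A+s_B}{2\sqrt K}>0. \tag{3}$$

Let $a<b$ be consecutive cluster values. Every user's value $y$ satisfies $(y-a)(y-b)\ge0$. Averaging over $A$ gives $s_A^2\ge(y_A-a)(b-y_A)$.

Consider the mixed cohorts with $y_A=a+t_A(b-a)$ and $t_A\in[0,\frac12]$. They have $s_A\ge(b-a)\sqrt{t_A/2}$. By (3), any two of them satisfy
$$\big|\sqrt{t_A}-\sqrt{t_B}\big|\ge\frac1{2\sqrt{2K}} .$$
There are thus at most $2\sqrt K+1\le3\sqrt K$ of them. The upper half of $[a,b]$ is symmetric, and there are $m-1$ such intervals. ∎

*Proof of Theorem 2.* Faulty surveys contribute $O(1)$ to the regret. An accurate survey determines every $D(A,B)$ to within $\theta/8$. So each reshuffled pair has $D\ge\theta/4$, and all pairs have $D\le\theta$ when step 4 is reached.

The potential $\sum_As_A^2$, taken over working cohorts, lies in $[0,n/K]$. By Lemma 4, the expected number of reshuffles before the first faulty survey is at most $8n/\theta$. Together with Lemma 3, this gives the polynomial term.

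For a fixed unit vector $z$ we have $\Pr(|g^\top z|\le\varepsilon)\le\varepsilon\sqrt d$. Hence $g$ is good with probability at least $1-1/n$. If it is, step 4 recognizes the unmixed working cohorts and merges them by cluster. This leaves at most $m$ unmixed cohorts and one further cohort. By Lemma 5, the size of the latter is at most
$$6(m-1)K^{3/2}+2K\le17\,m\,k^{3/2}.$$
Including the case of a bad $g$, the expected fraction of users who end in mixed cohorts is at most $\min\{1,18mk^{3/2}/n\}$.

In step 5, each cohort $A$ is a linear bandit with parameter $\bar u_A$ and bounded, conditionally centered noise, because its visitors are uniform in $A$. In $N$ rounds of such a problem, OFUL has regret $\tilde O(d\sqrt N)$ (Abbasi-Yadkori et al., 2011, Theorem 3). These terms sum to $\tilde O(d\sqrt{mT})$ if $g$ is good, and to $\tilde O(d\sqrt{nT})$ otherwise. Their expectation is $\tilde O(d\sqrt{mT})$.

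Finally, a visitor's regret exceeds the regret measured with $\bar u_A$ by at most $2\|u_{i_t}-\bar u_A\|$. This is zero in an unmixed cohort and at most $2\Delta$ in any cohort. ∎

### A.3 Proof of Theorem 3

Fix a cluster and call its members *marked*. We will show that the error of separating marked from unmarked users by cohort, viewed as a function of a threshold $x$, stays almost entirely above a parabola. The error at $x$ is unlikely to fall unless some cohort has a marked fraction close to $x$. But such a cohort creates a concave corner of size at least $k$, which keeps the error away from the parabola at that point.

Call a random ordering of a cohort *$\delta$-flat* if exchanging any two members changes its probability by a factor of at most $e^\delta$.

**Lemma 6.** *Suppose a fraction $q$ of a cohort is marked and its ordering is $\delta$-flat. Let $Y$ be the number of marked users in $r$ fixed places. Then*
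$$\mathbb E\,e^{\pm\delta(Y-rq)}\le e^{r\delta^2/2}.$$

*Proof.* Let $\psi(y)$ be the average probability of the orderings with $Y=y$. Exchanging a marked user outside the $r$ places with an unmarked user inside them defines a biregular bipartite graph between the orderings with $Y=y$ and those with $Y=y+1$. Hence $\psi(y+1)\le e^\delta\psi(y)$.

Let $P_0$ be the law of $Y$ under a uniform ordering. The actual law is proportional to $\psi(y)P_0(y)$. Its density with respect to the law proportional to $e^{\delta y}P_0(y)$ is nonincreasing, so it is stochastically dominated by that law. Therefore
$$\mathbb E\,e^{\delta Y}\le\frac{\mathbb E_0e^{2\delta Y}}{\mathbb E_0e^{\delta Y}}\le\frac{e^{2\delta rq+r\delta^2/2}}{e^{\delta rq}} .$$
For the numerator we used $\mathbb E_0e^{\alpha(Y-rq)}\le e^{r\alpha^2/8}$, which holds for sampling without replacement (Hoeffding, 1963, Theorem 4 with Hoeffding's lemma). For the denominator we used Jensen's inequality. Exchanging the roles of marked and unmarked users gives the other sign. ∎

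Let $v$ be the number of marked users, $Y_A$ the number in cohort $A$, and $q_A=Y_A/|A|$. For $x\in[0,1]$ define
$$F(x)=\sum_A\min\big\{(1-x)Y_A,\ x(|A|-Y_A)\big\},\qquad G(x)=\sum_A\big(Y_A-x|A|\big)_+ .$$
Then $F(x)=(1-x)v-G(x)$. Let $N(x)$ be the number of users in cohorts with $|q_A-x|<\delta$. By anonymity, $N(x)$ is either $0$ or at least $k$. Put $\eta=e^{-\delta^2k/4}$.

Below, a prime denotes a value after the next round. Conditional expectations are taken given the learner's random seed and the entire past, including the true membership of all cohorts.

**Lemma 7.** *If $\delta\ge4\Delta$, then for every $x\in[0,1]$,*
$$\mathbb E\big[e^{-\delta F'(x)}\mid\text{past}\big]\le(1+\eta)^n\,e^{-\delta F(x)+\delta^2N(x)} .$$

*Proof.* Condition also on the visitor's cohort, on $C_t$ and on $a_t$. The new cohorts are now fixed sets of places.

The orderings of the old cohorts are independent, and all are uniform except that of the visitor's cohort. There, an ordering that starts with user $i$ has probability proportional to $1+a_tu_i^\top\bar x_t$. These weights are at least $1/2$ and differ by at most $\Delta$, so their ratios are at most $1+2\Delta\le e^\delta$. Thus every ordering is $\delta$-flat.

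Let $z_p\in\{0,1\}$ indicate whether place $p$ holds a marked user. Let $H$ be the set of places of the old cohorts with $q_A>x$. Then
$$G(x)=\sum_{p\in H}(z_p-x),\qquad G'(x)=\max_U\sum_{p\in U}(z_p-x),$$
where $U$ ranges over unions of new cohorts, including the empty one. Hence
$$e^{\delta(G'(x)-G(x))}\le\sum_U\exp\Big(\delta\sum_{p\in U\setminus H}(z_p-x)+\delta\sum_{p\in H\setminus U}(x-z_p)\Big).$$

Fix $U$, and suppose the old cohort $A$ has $r$ places in the symmetric difference $U\triangle H$. By Lemma 6, $A$ contributes a factor of at most
$$\exp\big(r(\delta^2/2-\delta|q_A-x|)\big)$$
to the expectation of the $U$-th term. This is at most $e^{-r\delta^2/2}$ if $|q_A-x|\ge\delta$, and at most $e^{\delta^2|A|}e^{-r\delta^2/2}$ otherwise. So the $U$-th term has expectation at most $e^{\delta^2N(x)}e^{-\delta^2|U\triangle H|/2}$.

The sum over $U$ factorizes over the new cohorts $B$:
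$$\sum_Ue^{-\delta^2|U\triangle H|/2}=\prod_B\Big(e^{-\delta^2|B\setminus H|/2}+e^{-\delta^2|B\cap H|/2}\Big)\le(1+\eta)^n .$$
The last step holds because one of $|B\setminus H|$ and $|B\cap H|$ is at least $k/2$. Since $F-F'=G'-G$, the lemma follows. ∎

Now let $\delta\le1/10$ and $\nu=\lfloor1/(5\delta)\rfloor\ge2$. Put $h=1/\nu$, so that $5\delta\le h\le7.5\,\delta$. Define
$$\rho=\frac k{128\,\delta},\qquad W(x)=\exp\big(\delta\,[\rho\,x(1-x)-F(x)]\big),\qquad \Phi=\sum_{l=0}^\nu W(lh).$$

**Lemma 8.** *If $4\Delta\le\delta\le1/10$, then $\mathbb E[\Phi'\mid\text{past}]\le(1+\eta)^{n+1}\Phi$.*

*Proof.* We always have $W(0)=W(1)=1$. Let $x$ be an interior grid point with $N(x)>0$, so that $N(x)\ge k$. Then
$$G(x+h)+G(x-h)-2G(x)=\sum_A|A|\,\big(h-|q_A-x|\big)_+\ge4\delta N(x).$$
The second difference of $\rho\,x(1-x)$ is $-2\rho h^2\ge-\delta k\ge-\delta N(x)$. So the second difference of $\log W$ at $x$ is at least $3\delta^2N(x)$. It follows that
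$$W(x)\,e^{\delta^2N(x)}\le e^{-\delta^2N(x)/2}\sqrt{W(x-h)W(x+h)}\le\eta\,\frac{W(x-h)+W(x+h)}2 .$$

The right-hand sides sum to at most $\eta\Phi$. The endpoints and the grid points with $N(x)=0$ have total weight at most $\Phi$. Applying Lemma 7 at each interior point gives the claim. ∎

*Proof of Theorem 3(a).* Let $\bar v=\min\{v,n-v\}\ge k$, and choose
$$\delta=\max\Big\{4\Delta,\ 2\sqrt{\frac{\log(2nT)}k},\ \frac k{128\,\bar v}\Big\}.$$
The hypotheses give $\delta\le1/10$. The choice also ensures $\eta\le1/(2nT)$ and $\rho\le\bar v$.

Initially there is one cohort, so
$$F(x)=\min\{(1-x)v,\ x(n-v)\}\ge\rho\,x(1-x),$$
and $\Phi\le\nu+1\le n$. By Lemma 8, after any $t\le T$ rounds,
$$\mathbb E\Phi\le(1+\eta)^{(n+1)T}n\le e\,n\le2nT .$$

Take a grid point $x\in[\frac13,\frac23]$. Jensen's inequality gives $\delta\big(\tfrac29\rho-\mathbb EF(x)\big)\le\log(2nT)$. Hence
$$\mathbb E\sum_A\min\{Y_A,|A|-Y_A\}\ \ge\ \mathbb EF(x)\ \ge\ \frac1\delta\Big(\frac k{576}-\log(2nT)\Big)\ \ge\ \frac k{1200\,\delta}.$$
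The last quantity is at least
$$\frac1{4800}\min\Big\{\bar v,\ \frac k\Delta,\ \frac{k^{3/2}}{\sqrt{\log(2nT)}}\Big\}.$$

Now sum over the choice of the marked cluster. In a cohort $A$, the cluster with the most members contributes at most $|A|-\max_j|A\cap V_j|$. All other clusters together contribute at most the same amount. So the left-hand sides sum to at most $2\,\mathbb E\,\mathrm{Mis}_t$. ∎

The proof conditions on the true cohorts, so revealing their composition changes nothing. In the batch variant of Remark 3, the probability of an ordering is proportional to a product of one payoff likelihood per place. An exchange alters two factors, and $(1+2\Delta)^2\le e^\delta$. So Lemma 7, and with it part (a), holds there too.

*Proof of Theorem 3(b).* Choose $\sigma_1,\dots,\sigma_m\in\{\pm1\}^d$ at pairwise Hamming distance at least $d/4$. This is trivial for $m=2$. Otherwise a greedy choice works, because a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of the cube.

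Give cluster $j$ the vector $\Delta\sigma_j/(2\sqrt d)$ and either $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$ users. All distances lie in $[\Delta/2,\Delta]$. Payoffs are $\pm1$. The two contexts are independent and uniform on $\{\pm e_1,\dots,\pm e_d\}$. Both lie on a given axis with probability $d^{-2}$, so $\mu=d^{-2}$ is valid.

Fix the learner's seed, the past and a cohort. The learner's responses to the $d$ context pairs $(e_r,-e_r)$ form a word in $\{\pm1\}^d$. This word is at distance at least $d/8$ from all but at most one of the $\sigma_j$. Each pair appears with probability $1/(4d^2)$, and a wrong response costs $\Delta/\sqrt d$. The expected regret in round $t$ is therefore at least
$$\frac{\Delta}{32\,d^{3/2}}\cdot\frac{\mathbb E\,\mathrm{Mis}_{t-1}}n .$$
Apply part (a), using $\min\{v_j,n-v_j\}\ge n/(2m)$. ∎

### A.4 Proof of Corollary 1

For the first statement, run whichever algorithm has the better bound. Since $\varphi\ge\gamma/n$, the terms sublinear in $T$ are absorbed once $T$ is polynomially large. Theorem 3(b) gives the lower bound.

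For the second, Theorem 1 gives the upper bound. Theorem 3(b) with $\Delta=1/40$ gives the lower bound $\Omega(d^{-3/2}mkT/n)$.

For the term $\sqrt{nT}$, keep the same contexts and reveal all identities. Give each user the vector $\pm\varepsilon e_1$ with an independent uniform sign, where $\varepsilon=c\sqrt{n/T}$ and $c$ is a small constant. Flipping one sign changes the law of the whole history by $O(\varepsilon^2T/n)=O(c^2)$ in Kullback–Leibler divergence. By Pinsker's inequality, the learner responds wrongly to $(e_1,-e_1)$ with probability at least $1/4$. Its regret is $\Omega(\varepsilon T/d^2)=\Omega(\sqrt{nT}/d^2)$. ∎

### A.5 Related Work

The clustering model and the reference bound are due to Gentile et al. (2014). Li et al. (2019) allow nonuniform arrivals. Li et al. (2025) remove the variance condition, and obtain regret $\tilde O(d\sqrt{mT}+nd/(\gamma^2\lambda))$ for known $\gamma$. Pal et al. (2023) and Lu and Zhang (2026) study clustered users with finitely many arms, and Liu et al. (2022) study a federated version with differential privacy. All of these rely on attributing repeated visits to the same person.

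The closest work is that of Esfandiari, Mirrokni and Schneider (2022), who brought $k$-anonymity (Sweeney, 2002) to multi-user bandits. Their learner knows who is in each group but sees only the group's total payoff. It achieves $\sqrt T$ regret when every arm is optimal for enough users, by comparing a group with and without a chosen member. Our learner sees each payoff but cannot address a chosen member. Theorem 3 shows that this restriction has a different effect. To our knowledge it has not been studied before.

Hellman and Cover (1970) proved an error floor for time-invariant finite automata that test a coin, and a walk on a line is their basic device. Cover (1969) showed that a clock removes this floor. Braverman, Garg and Zamir (2021) study how many states are needed when a clock is available. Our floor persists with a clock and unlimited central memory, because it comes from the minimum population of a state.

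Several ideas are borrowed. SORT resembles an isotope separation cascade (Cohen, 1951), with retired users as its hold-up. Random thresholds that keep identical inputs together come from replicable learning (Impagliazzo et al., 2022). Selection among randomly divided compartments appears in the stochastic corrector model of Szathmáry and Demeter (1987). Measuring how far local moves can spread mass along a line is the theme of Paterson et al. (2009), which influenced our choice of potential.

### A.6 Ongoing Research

Three questions remain open. First, RESHUFFLE reaches its slope slowly, and we do not know the optimal regret at intermediate horizons. Second, Theorem 3 needs $k$ to be at least of order $\log(nT)$, and we have not determined what happens for smaller cohorts. Third, the theorem shows that a cohort name is too little state for sublinear regret at polynomial horizons. It would be useful to know how many further bits, held by the user and hidden from the learner, are enough.
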